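# A Finite Theorem of the Alternative for Polynomial $P_*$-Semidefinite Complementarity Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an exact, finite solvability criterion for the semidefinite complementarity problem of order $n$ whose mapping is polynomial and has the $P_*$-property on the whole matrix space. Either the problem has a solution or it has a *finite exceptional family*, and never both. Such a family uses the values of the mapping at no more than $6n+3$ matrices and is checked by linear algebra. No feasibility assumption is made, and the bound depends neither on the degree nor on the $P_*$-constant. For this class, solvability and unsolvability therefore both have certificates verifiable in polynomial time in the real-number model. This extends a theorem of Ramana on semidefinite feasibility to nonlinear, nonmonotone problems. The alternative fails for analytic mappings.

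**Keywords:** Semidefinite Complementarity Problem, $P_*$-Mapping, Exceptional Family, Theorem of the Alternative, Facial Reduction

## 1. Introduction

Let $\mathbb S=\mathbb S_1\times\cdots\times\mathbb S_m$ be the space of real symmetric block-diagonal matrices with blocks of orders $n_1,\dots,n_m$, and put $n=\sum_i n_i$. It carries the inner product $\langle X,Y\rangle=\operatorname{tr}(XY)$ and the associated norm. We write $X_i$ for the $i$-th block of $X$ and $S_+$ for the positive semidefinite cone in $\mathbb S$. Given $F:\mathbb S\to\mathbb S$, the semidefinite complementarity problem (SDCP) asks for a pair $(X,Y)$ with

$$X\succeq0,\quad Y\succeq0,\quad\langle X,Y\rangle=0,\quad Y=F(X).\tag{1.1}$$

Its monotone linear form goes back to Kojima, Shindoh and Hara [1].

A standard route to existence theorems uses exceptional families, which are unbounded sequences that must exist when there is no solution. They were introduced by Smith [2] and by Isac, Bulavski and Kalashnikov [3], and carried to variational inequalities and to the SDCP in [4] [5]. With this tool, Chen, Chen and Han [6] showed that (1.1) has a nonempty bounded solution set if $F$ is a continuous $P_*$-mapping and $F(X)\succ0$ for some $X\succeq0$. Their theorem leaves open what happens without strict feasibility. Moreover, an exceptional family is an infinite object and cannot be checked by a finite computation.

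Exact finite criteria are known for linear problems. On the orthant, a problem with a sufficient matrix is solvable whenever it is feasible [7], which gives the duality theorem of Fukuda and Terlaky [8]. On $S_+$ this fails even for monotone affine mappings. Ramana [10] nevertheless found polynomial-size certificates of semidefinite infeasibility. They are closely related to the facial reduction of Borwein and Wolkowicz [9], and other certificates appear in [11] [12]. These results cover monotone linear SDCPs, which reduce to conic linear programs [13], and they all concern convex problems. For polynomial complementarity problems there are sufficient conditions in terms of the leading term [14]. We know of no earlier exact criterion of polynomial size for $P_*$-SDCPs, even affine ones.

We prove such a criterion for every polynomial mapping that is $P_*$ on all of $\mathbb S$ (Theorem 3.1). The obstacle is that linear separation can fail completely in this class (Example 3.2). Its replacement is a rigidity property (Lemma 3.4): two points at which all block products $\langle X_i-X_i',F_i(X)-F_i(X')\rangle$ vanish impose a sign restriction on the entire graph of $F$. This resembles the fact that a convex polynomial which is affine on a segment is affine on all parallel lines; compare [16]. Here, however, the lines are replaced by curves, and the proof rests on the absence of endpoints in real algebraic curves. We also borrow Minty's parametrization [17], the deletion–contraction proof of Farkas' lemma from oriented matroid theory [18], and the pattern of facial reduction [9] [12].

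Section 2 fixes notation and defines finite exceptional families. Section 3 contains six lemmas, the main theorem, its consequences and examples. Section 4 concludes.

## 2. Preliminaries

A block $X_i$ is also regarded as the element of $\mathbb S$ whose other blocks vanish. A *block cone* is a product of closed convex cones $C_i\subseteq\mathbb S_i$, and a *block subspace* is a product of subspaces. For $t\in\mathbb R^m$, the notation $t\cdot X$ means that block $i$ is multiplied by $t_i$. We use it also for pairs of matrices and for vectors in $\mathbb R^m$. Vectors indexed by a subset of $\{1,\dots,m\}$ are extended by zero, and vector inequalities are componentwise.

For pairs $p=(X,Y)$ and $r=(U,V)$, define $g(p),[r,p]\in\mathbb R^m$ by

$$g(p)_i=\langle X_i,Y_i\rangle,\qquad [r,p]_i=\langle U_i,Y_i\rangle+\langle V_i,X_i\rangle.$$

Then

$$g(p-r)=g(p)-[r,p]+g(r),\qquad 4g(p)_i=\|X_i+Y_i\|^2-\|X_i-Y_i\|^2.\tag{2.1}$$

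We call $p$ *null* if $g(p)=0$. For $\gamma\ge0$ put

$$\Phi(v)=\sum_i v_i+\gamma\sum_i\max\{v_i,0\}.$$

This function is continuous, positively homogeneous and strictly increasing in each variable. In particular,

$$v\le0\ \text{ and }\ \Phi(v)\ge0\quad\Longrightarrow\quad v=0.\tag{2.2}$$

**Definition 2.1** *A chord of a set $G\subseteq\mathbb S\times\mathbb S$ is a difference of two of its points. The set has the $P_*$-property if, for some $\gamma\ge0$,*

$$\Phi(g(d))\ge0\quad\text{for every chord }d.\tag{2.3}$$

*A mapping $F:\mathbb S\to\mathbb S$ is a $P_*$-mapping if its graph has this property.*

This agrees with the definition in [6], and $\gamma=0$ is monotonicity. We will need to exchange parts of $X$ and $Y$, so we work in a slightly larger class.

**Definition 2.2** *A polynomial $P_*$-graph is a set $G=\{(x(z),y(z)):z\in\mathbb S\}$ with the $P_*$-property, where $x,y:\mathbb S\to\mathbb S$ are polynomial and $x+y$ is a homeomorphism of $\mathbb S$. A solution for $G$ is a null point of $G\cap(S_+\times S_+)$.*

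The parametrization of such a set is a homeomorphism from $\mathbb S$ onto $G$.

**Proposition 2.1** *The following are polynomial $P_*$-graphs:*

*(a) the graph of a polynomial $P_*$-mapping;*

*(b) an affine subspace of dimension $\dim\mathbb S$ with the $P_*$-property;*

*(c) a translate of a polynomial $P_*$-graph, or its image under the involution*

$$\Theta_\Lambda(X,Y)=(P_\Lambda X+P_{\Lambda^\perp}Y,\ P_\Lambda Y+P_{\Lambda^\perp}X),$$

*where $\Lambda$ is a block subspace and $P$ denotes orthogonal projection.*

**Proof.** By (2.1) and (2.3), every chord $(X,Y)$ satisfies $\|X-Y\|^2\le(1+\gamma)\|X+Y\|^2$. So the sum map is injective on $G$ and has a Lipschitz inverse. This gives (b). In case (a) the range of $X\mapsto X+F(X)$ is therefore closed, and it is open by invariance of domain. For (c), translations preserve chords, and $\Theta_\Lambda$ preserves both $X+Y$ and $g$. ∎

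For a block cone $C$ with dual cone $C^*$, put

$$\mathcal A(C)=\{(X,Y)\in C\times C^*:\langle X,Y\rangle=0\},\qquad \mathcal L(C)=(C\cap-C)\times(C^*\cap-C^*).$$

The pairs in $\mathcal A(C)$ are null, and

$$[r,p]=0\quad\text{for }r\in\mathcal L(C),\ p\in C\times C^*.\tag{2.4}$$

We use three classical facts.

**Proposition 2.2** (Moreau [20]) *Let $N(w)=2P_C(w)-w$, where $P_C$ is the metric projection. Then $(X,Y)\in\mathcal A(C)$ if and only if $X+Y=N(X-Y)$. The map $N$ is continuous and positively homogeneous, and $\|N(w)_i\|=\|w_i\|$ for every $i$.*

**Proposition 2.3** (Leray–Schauder alternative [21]) *A continuous map $h:\mathbb S\to\mathbb S$ has a fixed point, or there are $s^k$ and $\lambda_k\in(0,1)$ with $s^k=\lambda_kh(s^k)$ and $\|s^k\|\to\infty$.*

**Proposition 2.4** ([19], Section 9.5) *A real algebraic set of dimension one has an even number of half-branches at each point. In particular it has no endpoint, that is, no point corresponding to $0$ under a homeomorphism of a neighborhood onto $[0,1)$.*

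We can now define the certificate.

**Definition 2.3** *A finite exceptional family for $G$ is a sequence of steps $(r^k,q^k)$, $1\le k\le L$, with $r^k,q^k\in\mathbb S\times\mathbb S$, satisfying the following conditions. Put*

$$\mathcal D_0=S_+\times S_+,\qquad \mathcal D_k=\{p\in\mathcal D_{k-1}:[r^k,p]=0\}.$$

*We require that $[r^L,q^L]\ne0$, that*

$$[r^k,q^k]\le0\le[r^k,p]\quad\text{for all }p\in\mathcal D_{k-1},\tag{2.5}$$

*and that each step is of one of three types:*

*(I) $r^k$ is a null chord of $G$, and $q^k\in G$;*

*(II) $r^k$ is a null point of $G$, and $q^k=0$;*

*(III) $r^k$ is a chord of $G$, and $q^k$ is a null point of $G$ with $[q^k,p]=0$ for all $p\in\mathcal D_{k-1}$.*

The quantifiers over $\mathcal D_{k-1}$ amount to linear algebra. For subspaces $R,R'\subseteq\mathbb R^n$ that split along the blocks, let

$$\mathcal D(R,R')=\{(X,Y)\in S_+\times S_+:\operatorname{range}X\subseteq R,\ \operatorname{range}Y\subseteq R'\}.$$

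Suppose $\mathcal D_{k-1}=\mathcal D(R,R')$ and $r^k=(U,V)$. The right inequality in (2.5) says that the quadratic form $V$ is nonnegative on $R$ and $U$ is nonnegative on $R'$. Then $\mathcal D_k$ is obtained by replacing $R,R'$ with the kernels of these restricted forms. The last condition in (III) says that the corresponding restrictions of $q^k$ vanish.

## 3. Main Results

Throughout this section $G$ is a polynomial $P_*$-graph. The first two lemmas do not involve it.

**Lemma 3.1** *Let $\Gamma$ be a real algebraic set, $\varphi:\mathbb R\to\Gamma$ a homeomorphism, and $f$ a polynomial such that $f\circ\varphi$ is nondecreasing. Then $f\circ\varphi$ is constant or is a bijection of $\mathbb R$.*

**Proof.** Suppose it is not constant. Each nonempty level set of $f$ in $\Gamma$ is algebraic and corresponds to a proper closed interval. By Proposition 2.4 it is a single point. Hence $f\circ\varphi$ is strictly increasing.

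Suppose that $f(\varphi(t))$ has a finite limit $c$ as $t\to+\infty$; the other end is treated in the same way. Replacing $\Gamma$ by $\Gamma\times\{1\}$, assume $0\notin\Gamma$. Define

$$\psi(z)=(w,\theta)=\left(\frac z{\|z\|^2},\ \frac1{1+(f(z)-c)^2}\right),$$

and let $Z$ be the real Zariski closure of $\psi(\Gamma)$. It has dimension one. In the region $w\neq0$, the set $\psi(\Gamma)$ is defined by polynomial equations, obtained by substituting $z=w/\|w\|^2$ and clearing denominators. Thus $Z\cap\{w\ne0\}=\psi(\Gamma)$. No irreducible component of $Z$ lies in $\{w=0\}$, so $Z\cap\{w=0\}$ is finite.

Since $\Gamma$ is closed, $\|\varphi(t)\|\to\infty$ as $|t|\to\infty$. Hence $\psi(\varphi(t))$ tends to $(0,1)$ as $t\to+\infty$, and to a point $(0,\theta)$ with $\theta<1$ as $t\to-\infty$. So $(0,1)$ is an endpoint of $Z$, contrary to Proposition 2.4. ∎

**Lemma 3.2** *Let $J$ be finite and nonempty, let $f:\Omega\to\mathbb R^J$ be a map on a nonempty set, and let $\mathcal T=-\mathcal T\subseteq\mathbb R^J\setminus\{0\}$. Assume:*

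*(i) if $\tau\in\mathcal T$ and $\tau\cdot(f(\omega)-f(\omega'))\ge0$, then this vector is zero;*

*(ii) if $A\subseteq J$ contains the support of no member of $\mathcal T$, then $f_A=(f_i)_{i\in A}$ is onto $\mathbb R^A$.*

*If no $\omega$ has $f(\omega)>0$, then there are $\tau\in\mathcal T$ and $\omega\in\Omega$ with $\tau\ge0$ and $\tau\cdot f(\omega)\le0$.*

**Proof.** We may keep only the members of $\mathcal T$ with inclusion-minimal support. Fix $\delta>0$ and put $h_i=f_i-\delta$. We claim that if $E,H\subseteq J$ are disjoint and the system $h_E=0$, $h_H\ge0$ has no solution, then some $\tau\in\mathcal T$ and $\omega$ satisfy

$$\operatorname{supp}\tau\subseteq E\cup H,\qquad\tau_H\ge0,\qquad\tau\cdot h(\omega)\le0.$$

We use induction on $|H|$. If $H=\emptyset$, then by (ii) $E$ contains the support $B$ of some $\tau$. Pick $j\in B$, use (ii) to solve $h_{B\setminus j}(\omega)=0$, and choose the sign of $\tau$ suitably.

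Now let $j\in H$. If the system for $(E,H\setminus j)$ has no solution, induction applies. Otherwise it has a solution $\omega'$, and necessarily $h_j(\omega')<0$. The system for $(E\cup j,H\setminus j)$ has no solution, so induction gives $\tau$ and $\omega$. If $\tau_j<0$, then $\tau\cdot(h(\omega')-h(\omega))$ is nonnegative and nonzero, contrary to (i). This proves the claim.

Apply the claim with $E=\emptyset$ and $H=J$. Along a sequence $\delta\to0$ we obtain one set $B$, the support of some $\tau\ge0$ in $\mathcal T$, and points $\omega^\delta$ with $f_i(\omega^\delta)\le\delta$ for $i\in B$. Fix $j\in B$ and choose $\omega$ with $f_{B\setminus j}(\omega)=0$. It remains to show that $f_j(\omega)\le0$.

Suppose not. For each $k\in B\setminus j$ in turn, use (ii) for $B\setminus k$ to halve $f_j$ while keeping the other coordinates in $B\setminus k$ fixed. By (i), $f_k$ strictly increases. We end at a point with $f_B>0$. Comparing it with $\omega^\delta$ for small $\delta$ contradicts (i). ∎

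For the next lemma, fix a nonzero null pair $r=(U,V)$, and let $J$ index its nonzero blocks. Assume that $r$ is *normalized*, meaning $\|U_i\|^2+\|V_i\|^2=1$ for $i\in J$. Then $a_i=U_i+V_i$ and $b_i=U_i-V_i$ are unit vectors. For $p=(X,Y)$ and $A\subseteq J$, put

$$\ell_i(p)=[r,p]_i,\qquad\sigma_i(p)=\langle a_i,X_i+Y_i\rangle,\qquad \Psi_A(p)=X+Y+\sum_{i\in A}(\ell_i(p)-\sigma_i(p))a_i.$$

Thus $\Psi_A$ is the sum map with the coordinate $\sigma_i$ replaced by $\ell_i$ for $i\in A$.

Call $A$ *free* if $\Psi_A:G\to\mathbb S$ is bijective. It is then a homeomorphism by invariance of domain, and $\ell_A$ maps $G$ onto $\mathbb R^A$. The empty set is free. A *circuit* is a minimal subset of $J$ that is not free.

**Lemma 3.3** *Each circuit $B$ has a sign vector $\varepsilon\in\{-1,1\}^B$ such that both $\varepsilon$ and $-\varepsilon$ have the following properties.*

*(a) For every $p\in G$ there is a continuous curve $t:\mathbb R\to\mathbb R^B$ with $t(0)=0$ and $p+t(\theta)\cdot r\in G$, such that each $\varepsilon_it_i$, $i\in B$, is an increasing bijection of $\mathbb R$.*

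*(b) If $d$ is a chord and $\varepsilon\cdot[r,d]\ge0$, then $\varepsilon\cdot[r,d]=0$.*

**Proof.** For any pair $d=(X,Y)$ and $i\in J$ we have $\langle b_i,X_i-Y_i\rangle=\sigma_i(d)-2\ell_i(d)$. If $X_i+Y_i$ is a multiple of $a_i$, then (2.1) gives

$$g(d)_i\le\ell_i(d)\bigl(\sigma_i(d)-\ell_i(d)\bigr),\tag{3.1}$$

with equality only if $X_i-Y_i$ is a multiple of $b_i$. If $X_i+Y_i=0$, then $g(d)_i=-\|X_i\|^2$. A chord with $\Psi_A(d)=0$ therefore has $g(d)\le0$, and so $g(d)=0$ by (2.2). The equality cases show that, for chords,

$$\Psi_A(d)=0\iff d=t\cdot r\ \text{ for some }t\in\mathbb R^A.\tag{3.2}$$

Fix $j\in B$. The set $A=B\setminus j$ is free. For $c\in a_j^\perp\subseteq\mathbb S$, let

$$\Gamma_c=\{p\in G:\Psi_A(p)\in c+\mathbb Ra_j\}.$$

These curves partition $G$. Each is mapped homeomorphically onto $\mathbb R$ by $\sigma_j$, and each is an algebraic set in the parameter $z$. A chord $d$ of $\Gamma_c$ has $g(d)_i\le0$ for $i\ne j$, so $g(d)_j\ge0$. By (3.1), $\ell_j$ is nondecreasing in $\sigma_j$ on $\Gamma_c$. Lemma 3.1 shows that $\ell_j:\Gamma_c\to\mathbb R$ is constant or bijective. Note that

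$$\Psi_B(p)=c+\ell_j(p)a_j\quad\text{on }\Gamma_c.\tag{3.3}$$

We show that the constant case holds for every $c$. It holds for some $c$, since $B$ is not free. By (3.2), that curve consists of points $p^0+t\cdot r$ with $t\in\mathbb R^B$ unbounded. For $p\in G$,

$$g(p-p^0-t\cdot r)=g(p-p^0)-t\cdot[r,p-p^0].\tag{3.4}$$

Let $\tau$ be a limit of $t/\|t\|$ along a sequence with $\|t\|\to\infty$. Then $\Phi(-\tau\cdot[r,p-p^0])\ge0$ for all $p\in G$. Hence $\Psi_B(G)$ misses the nonempty open set

$$\{w\in\mathbb S:\tau_i(\langle a_i,w\rangle-\ell_i(p^0))>0\text{ for all }i\in\operatorname{supp}\tau\}.$$

By (3.3), the constant case holds for a nonempty open set of $c$. The corresponding curves fill an open subset of $G$ on which $\Psi_B$ is nowhere locally injective. So the Jacobian determinant of the polynomial map $z\mapsto\Psi_B(x(z),y(z))$ vanishes on an open set, and hence identically. By Sard's theorem, $\Psi_B(G)$ has measure zero. The set of $c$ for which $\ell_j$ is nonconstant on $\Gamma_c$ is open, and for these $c$ the line $c+\mathbb Ra_j$ lies in $\Psi_B(G)$. That set is therefore empty.

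It follows from (3.2) and (3.3) that the curve through any $p\in G$ is $\{p+t\cdot r:t\in T_p\}$, where

$$T_p=\{t\in\mathbb R^B:p+t\cdot r\in G\},$$

and that the coordinate $t_j$ maps $T_p$ homeomorphically onto $\mathbb R$. The set $T_p$ does not depend on $j$, so this holds for every coordinate in $B$.

Parametrize $T_p$ by $\theta=t_j$. Each $t_i$ is then a homeomorphism of $\mathbb R$ fixing $0$. The nonzero number $t_i(1)$ depends continuously on $p$, because $p+t(1)\cdot r=\Psi_A^{-1}(\Psi_A(p)+a_j)$, with the inverse taken in $G$. Since $G$ is connected, its sign $\varepsilon_i$ is constant. This proves (a). Reversing $\theta$ gives (a) for $-\varepsilon$.

For (b), write $d=p-p^0$ and use the curve through $p^0$ in (3.4). If $\varepsilon\cdot[r,d]$ were nonnegative and nonzero, all entries of (3.4) would stay bounded above as $\theta\to+\infty$, and one would tend to $-\infty$. This contradicts (2.3). ∎

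The next lemma is the rigidity property on which the certificates depend.

**Lemma 3.4** *If $r$ is a null chord of $G$ and $d$ is any chord with $[r,d]\ge0$, then $[r,d]=0$. In particular, for a null chord $r$ and any chord $d$, the vector $[r,d]$ cannot have exactly one nonzero entry.*

**Proof.** Suppose $[r,d]_j>0$. Let $\hat r$ be obtained by normalizing the nonzero blocks of $r$. Among the vectors $u\in\mathbb R^J$ such that $u\ge0$, $u_j>0$ and $u\cdot\hat r$ is a chord, choose one with minimal support $A$. By (3.2), $A$ is not free for $\hat r$, so it contains a circuit $B$.

Its sign vector can be chosen to have a negative entry and $\varepsilon_j\ge0$. This is clear if $j\notin B$. If $j\in B$, take $\varepsilon_j=1$; then Lemma 3.3(b) excludes $\varepsilon\ge0$.

Write $u\cdot\hat r=p'-p$ and move $p'$ along its curve from Lemma 3.3(a). Each $(u+t(\theta))\cdot\hat r$ is a chord. At the first $\theta>0$ for which a coordinate in $A$ vanishes, the vector $u+t(\theta)$ is nonnegative, has positive $j$-th entry, and has smaller support. This is a contradiction. The last assertion follows because $-d$ is also a chord. ∎

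We now turn an unbounded exceptional sequence into a chord.

**Lemma 3.5** *Let $C$ be a block cone. At least one of the following holds:*

*(a) $G\cap\mathcal A(C)\ne\emptyset$;*

*(b) there are a chord $r\in\mathcal A(C)$ and a point $q\in G$ with $[r,q]\le0$, such that $r\notin\mathcal L(C)$ or $[r,q]\ne0$.*

**Proof.** Assume that (b) fails. For $s\in\mathbb S$, let $p(s)=(X,Y)$ be the point of $G$ with $X+Y=s$, and put $w(s)=X-Y$. For a block subspace $T$, consider the equation

$$s=P_{T^\perp}N(w(s)).\tag{3.5}$$

Suppose it has no solution. Proposition 2.3 gives $s^k=\lambda_kP_{T^\perp}N(w(s^k))$ with $\|s^k\|\to\infty$. The points $p^k=p(s^k)$ satisfy $g(p^k)\le0$, by (2.1) and Proposition 2.2. Pass to a subsequence with $\lambda_k\to\lambda$ and $p^k/\|p^k\|\to\bar r=(\bar U,\bar V)$. For every $q\in G$,

$$\Phi\bigl(g(p^k)-[p^k,q]+g(q)\bigr)\ge0.$$

Dividing by $\|p^k\|^2$ and using (2.2) shows that $\bar r$ is null. Dropping $g(p^k)$ and dividing by $\|p^k\|$ gives

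$$\Phi(-[\bar r,q])\ge0\quad\text{for all }q\in G.\tag{3.6}$$

We also have $\bar U+\bar V=\lambda P_{T^\perp}N(\bar U-\bar V)$, while $\bar U+\bar V$ and $N(\bar U-\bar V)$ have the same nonzero norm. These two vectors are therefore equal and orthogonal to $T$. In particular $\bar r\in\mathcal A(C)$.

Normalize the blocks of $\bar r$. Apply Lemma 3.2 with $\Omega=G$, $f=(\ell_i)_{i\in J}$, and $\mathcal T$ the set of sign vectors $\pm\varepsilon$ of circuits. Hypothesis (i) is Lemma 3.3(b). Hypothesis (ii) holds because a set containing no circuit is free. By (3.6), $f>0$ is impossible.

We obtain a circuit $B$ with positive sign vector and a point $q\in G$ with $\ell_B(q)\le0$. By Lemma 3.3(a), there is a nonzero chord $r=(U,V)=t\cdot\bar r$ with $t\ge0$ supported on $B$. Then $r\in\mathcal A(C)$ and $[r,q]\le0$. Since (b) fails,

$$r\in\mathcal L(C),\qquad[r,q]=0,\qquad 0\ne U+V\in T^\perp.\tag{3.7}$$

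Start with $T^0=\{0\}$. Whenever (3.5) has no solution for $T^{k-1}$, take $r^k=(U^k,V^k)$ and $q^k$ as in (3.7). Choose a nonzero block $a^k_{j_k}$ of $a^k=U^k+V^k$, and put $T^k=T^{k-1}\oplus\mathbb Ra^k_{j_k}$. The dimension increases each time, so (3.5) has a solution $s$ for some $T^K$.

Put $p=p(s)$ and $e=N(w(s))-s\in T^K$. By Proposition 2.2, $p+\frac12(e,e)\in\mathcal A(C)$. Hence (2.4) and (3.7) give

$$[r^k,p-q^k]_i=-\tfrac12\langle a_i^k,e_i\rangle.$$

If $e\in T^k$, the right side vanishes for $i\ne j_k$. By Lemma 3.4 it vanishes for $i=j_k$ too, so $e\in T^{k-1}$. Descending, we get $e=0$. Thus $p\in\mathcal A(C)$. ∎

The last lemma is a separation theorem for a fiber of $G$, which need not be convex.

**Lemma 3.6** *Suppose that $\mathcal N=\{X:(X,0)\in G\}$ is nonempty and disjoint from a block cone $D$. Then there are a chord $(H,W)$ of $G$ and a point $\bar X\in\mathcal N$ with*

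$$W\in D^*,\qquad\langle\bar X_i,W_i\rangle\le0\quad\text{for all }i,$$

*such that $W\notin D^\perp$ or one of these inequalities is strict.*

**Proof.** Let $D_\rho=\{Z\in D:\|Z_i\|\le\rho\text{ for all }i\}$, and write $p(s)=(X(s),Y(s))$ as above. Brouwer's theorem for $s\mapsto P_{D_\rho}X(s)$ gives $(X,Y)\in G$ with $X+Y=P_{D_\rho}X$. Here $Y\ne0$, since $\mathcal N\cap D=\emptyset$. The projection inequality gives $\langle X_i,Y_i\rangle\le\langle Z_i,Y_i\rangle$ for all $Z\in D_\rho$ and all $i$.

Apply (2.3) to the chords $(X-X',Y)$ with $X'\in\mathcal N$. If $\bar W$ is a cluster point of $Y/\|Y\|$ as $\rho\to\infty$, we obtain

$$\Phi\bigl((\langle Z_i-X_i',\bar W_i\rangle)_i\bigr)\ge0\quad\text{for all }Z\in D,\ X'\in\mathcal N.\tag{3.8}$$

Scaling one block of $Z$ at a time shows that $\bar W\in D^*$.

Let $J$ index the nonzero blocks of $\bar W$. We apply Lemma 3.2 with $\Omega=\mathcal N$, $f_i(X')=\langle X_i',\bar W_i\rangle$, and

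$$\mathcal T=\{\tau\in\mathbb R^J\setminus\{0\}:\tau\cdot\bar W\text{ is the second component of a chord}\}.$$

Taking $Z=0$ in (3.8) excludes $f>0$. Hypothesis (i) follows from Lemma 3.4, because $(X'-X'',0)$ is a null chord for $X',X''\in\mathcal N$.

To check (ii), let $A$ contain no support of a member of $\mathcal T$. Fix $X'\in\mathcal N$ and any $Z\in\mathbb S$. Let

$$C=\{X:\langle X_i,\bar W_i\rangle=0\text{ for }i\in A\}.$$

By the choice of $A$, a chord whose second component lies in $C^*=C^\perp$ has second component zero. Apply Lemma 3.5 to $G-(Z,0)$ and $C$, noting that $\mathcal A(C)=\mathcal L(C)$.

Case (b) would give a null chord $r=(U,0)$ and a point $q$ with $[r,q]\le0$ and $[r,q]\ne0$. But the point $q'=(X'-Z,0)$ has $[r,q']=0$, so $q'-q$ would contradict Lemma 3.4. Thus some $(X,Y)\in G$ has $X-Z\in C$ and $Y\in C^\perp$. The chord $(X-X',Y)$ shows that $Y=0$. Since $Z$ is arbitrary, (ii) holds.

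Lemma 3.2 now gives a chord $(H,W)$ with $0\ne W=\tau\cdot\bar W\in D^*$, and $\bar X\in\mathcal N$ with $\langle\bar X_i,W_i\rangle\le0$ for all $i$. We are done unless $W\in D^\perp$ and all these products vanish.

In that case choose $W_j\ne0$ and form the block cone $D'=D+\mathbb RW_j$. If $X'\in\mathcal N\cap D'$, then $\langle X_i'-\bar X_i,W_i\rangle=0$ for $i\ne j$, and hence also for $i=j$ by Lemma 3.4. This would put $X'$ in $D$. So $\mathcal N\cap D'=\emptyset$. By induction on the codimension of the cone, the lemma holds for $D'$. Its conclusion implies the conclusion for $D$, because $D'^*=D^*\cap W_j^\perp$ and $D'^\perp=D^\perp\cap W_j^\perp$. ∎

We can now prove the main theorem.

**Theorem 3.1** *Let $G$ be a polynomial $P_*$-graph, for instance the graph of a polynomial $P_*$-mapping $F:\mathbb S\to\mathbb S$. Then exactly one of the following holds:*

*(a) there is a solution;*

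*(b) there is a finite exceptional family.*

*In case (b), a family with at most $2n+1$ steps exists.*

**Proof.** *The alternatives exclude each other.* Suppose that $p$ is a solution and that a finite exceptional family exists. Assuming $p\in\mathcal D_{k-1}$, we show that $[r^k,p]=[r^k,q^k]=0$.

For type (II), $g(p-r^k)=-[r^k,p]\le0$, and (2.2) applies. For the other types, $r^k$ and $p-q^k$ are both chords, and one of them is null. In type (I) this is $r^k$, and in type (III) it is $p-q^k$, by (2.1). Since $[r^k,p-q^k]\ge0$ and the bracket is symmetric, Lemma 3.4 gives $[r^k,p]=[r^k,q^k]$. By (2.5), both vanish.

So $p\in\mathcal D_k$. Induction leads to $[r^L,q^L]=0$, a contradiction.

Now assume that there is no solution. We construct steps one at a time and stop as soon as $[r^k,q^k]\ne0$. Every earlier step will reduce $\dim R+\dim R'$, where $\mathcal D(R,R')$ is the current cone. This number starts at $2n$, which gives the bound.

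*First phase.* We maintain an orthogonal decomposition $\mathbb R^n=R_1\oplus R_2\oplus R_3$, compatible with the blocks, such that

$$R=R_1\oplus R_3,\qquad R'=R_2\oplus R_3.$$

Initially $R_3=\mathbb R^n$. With double subscripts referring to this decomposition, define

$$C=\{X\in\mathbb S:X_{12}=0,\ X_{22}=0,\ X_{23}=0,\ X_{33}\succeq0\},$$

so that

$$C^*=\{Y\in\mathbb S:Y_{11}=0,\ Y_{13}=0,\ Y_{33}\succeq0\}.$$

Then $\mathcal D(R,R')\subseteq C\times C^*$. For $r=(U,V)\in C\times C^*$, the restriction of $V$ to $R$ is $0\oplus V_{33}$, and that of $U$ to $R'$ is $0\oplus U_{33}$. So the right inequality in (2.5) holds for $r$.

If $r\in\mathcal A(C)\setminus\mathcal L(C)$, then $U_{33}$ and $V_{33}$ have orthogonal ranges, not both zero. A step with this $r$ moves these ranges from $R_3$ into $R_1$ and $R_2$, respectively. It preserves the form of the decomposition and reduces the dimension count.

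Apply Lemma 3.5 to $G$ and $C$. Case (b) gives a step of type (I), which is either final or of the kind just described. In case (a), let $\bar q\in G\cap\mathcal A(C)$. If $\bar q\notin\mathcal L(C)$, then $(\bar q,0)$ is a step of type (II) of that kind. After any such nonfinal step we repeat the first phase.

There remains the case $\bar q\in\mathcal L(C)$. If $R_3=\{0\}$, go to the second phase. Otherwise let $E$ be the orthogonal projector onto $R_3$, and apply Lemma 3.5 to $G-(0,E)$ and $C$.

In case (b) we get a chord $r\in\mathcal A(C)$ and $q\in G$ with $[r,q-(0,E)]\le0$. If $r\in\mathcal L(C)$, this vector is nonzero and equals $[r,q-\bar q]$ by (2.4), contrary to Lemma 3.4. So $r\notin\mathcal L(C)$. Since $[r,\bar q]=0$, we take the type (I) step $(r,\bar q)$ and repeat the first phase.

In case (a) we get $p\in G$ with $p-(0,E)\in C\times C^*$. The chord $r=p-\bar q=(U,V)$ lies in $C\times C^*$ and has $V_{33}\succ0$. By (2.4), $(r,\bar q)$ is a step of type (III). It reduces $R$ to $R_1$, and we go to the second phase.

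*Second phase.* We now have $R\perp R'$ and a null point $\bar q=(\bar X,\bar Y)\in G$ with $[\bar q,p]=0$ for all $p\in\mathcal D=\mathcal D(R,R')$. Both properties persist when $\mathcal D$ shrinks. Every point of $\mathcal D$ is null, so $G\cap\mathcal D=\emptyset$.

Let $\Lambda_i$ be spanned by $\bar X_i$ and the blocks $X_i$ with $(X,Y)\in\mathcal D$, and put $\Lambda=\prod_i\Lambda_i$. Both $\bar q$ and $\mathcal D$ lie in $\Lambda\times\Lambda^\perp$, a subspace on which $g$ and the bracket vanish. The involution $\Theta_\Lambda$ preserves the bracket and maps this subspace onto $\mathbb S\times\{0\}$. It maps $\mathcal D$ onto $D\times\{0\}$ for a block cone $D$.

Lemma 3.6 therefore applies to $\Theta_\Lambda G$ and $D$. Transforming its conclusion back gives a chord $r$ of $G$ and a point $q\in G\cap(\Lambda\times\Lambda^\perp)$ satisfying (2.5). Moreover, either $[r,q]\ne0$, or $[r,p]\ne0$ for some $p\in\mathcal D$. Thus $(r,q)$ is a step of type (III) that is final or shrinks $\mathcal D$. Repeating the second phase completes the construction. ∎

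**Corollary 3.1** *Let $F:\mathbb S\to\mathbb S$ be a polynomial $P_*$-mapping.*

*(a) If (1.1) is unsolvable, there is a set of at most $6n+3$ matrices such that the SDCP is unsolvable for every polynomial $P_*$-mapping agreeing with $F$ on that set, whatever its degree and constant.*

*(b) If $F$ is given by a division-free arithmetic circuit, then solvability and unsolvability of (1.1) both have certificates verifiable in time polynomial in $n$ and the circuit size, in the real-number model of [15]. The $P_*$-property is assumed here, not verified.*

**Proof.** Each step uses at most three points of the graph, and Definition 2.3 refers to nothing else about $F$. This proves (a). For (b), the verifier evaluates $F$ at these points and maintains bases of $R$ and $R'$. The semidefiniteness tests and kernels described after Definition 2.3 are computed by symmetric Gaussian elimination. Solvability is certified by a solution. ∎

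The same argument applies to the monotone affine graph $(X^0+M)\times M^\perp$, where $M$ is any subspace of $\mathbb S$. This graph has a solution exactly when $X^0+M$ meets $S_+$. So Ramana's theorem [10] that semidefinite feasibility lies in $\mathrm{NP}\cap\mathrm{coNP}$ over the reals is a special case.

We also obtain a two-point test for nonemptiness and boundedness under all constant perturbations. It is a nonlinear counterpart of the theorem of Aganagić and Cottle [22].

**Corollary 3.2** *For a polynomial $P_*$-mapping $F:\mathbb S\to\mathbb S$, the following are equivalent:*

*(a) the SDCP for $F+Q$ is solvable for every $Q\in\mathbb S$;*

*(b) its solution set is nonempty and bounded for every $Q\in\mathbb S$;*

*(c) there are no distinct $X,X'$ with $X\succeq X'$, $F(X)\succeq F(X')$ and $\langle X-X',F(X)-F(X')\rangle=0$.*

**Proof.** Condition (c) says that $\mathcal A(S_+)$ contains no nonzero chord, so Lemma 3.5 gives (a). Conversely, let $r=(U,V)$ be such a chord, so that $U\ne0$, and take $Q=-F(0)-I$. The point $q=(0,-I)$ lies on the graph of $F+Q$, and $[r,q]_i=-\operatorname{tr}U_i$. This is a finite exceptional family with one step, so (a) fails.

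Clearly (b) implies (a). Under (a), a solution for $F+Q-I$ gives $X\succeq0$ with $F(X)+Q\succ0$. The boundedness theorem of [6], recalled in Section 1, then gives (b). ∎

**Example 3.1** This feasible problem has a certificate using all three types of step. Write $(x_1,x_2,x_3;\xi)$ for the matrix with blocks $\left(\begin{smallmatrix}x_1&x_2\\x_2&x_3\end{smallmatrix}\right)$ and $\xi$. The mapping

$$F(x_1,x_2,x_3;\xi)=(0,\ x_2-\xi+2,\ 1;\ 2x_2+\xi^3+1)$$

is monotone, and $(0,0,0;2)$ is feasible. Put $p_X=(X,F(X))$.

1. The null chord $r^1=p_{(1,0,0;0)}-p_0$ with $q^1=p_0$ is a step of type (I). It leaves $R=\mathbb R^3$ and $R'=\operatorname{span}(e_2,e_3)$.
2. The null point $r^2=((0,-1,0;1),(0,0,1;0))$ gives a step of type (II). It leaves $R=\operatorname{span}(e_1,e_3)$ and $R'=\operatorname{span}(e_2)$.
3. The chord $r^3=p_{(0,4,0;-2)}-p_0=((0,4,0;-2),(0,6,0;0))$ with $q^3=r^2$ is a step of type (III), and $[r^3,q^3]=(-12,0)$.

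Hence there is no solution.

**Example 3.2** Linear separation cannot replace the blockwise inequalities. Take two scalar blocks, and put $u=x_1-x_2$, $v=x_1+x_2$, $h=u(1+u^2+v^2)$ and

$$F(x)=(h^3+h-1,\ -h^3-2h-1).$$

Since $|h_v|\le h_u/\sqrt3$, increments satisfy $\Delta h=\alpha\Delta x_1-\beta\Delta x_2$ with $\alpha,\beta>0$ and $\alpha/\beta\in[\frac14,4]$. Also $\Delta F=(k_1\Delta h,-k_2\Delta h)$ with $k_1>0$ and $k_2/k_1\in[1,2]$. Hence

$$\frac\alpha{k_1}\Delta x_1\Delta F_1+\frac\beta{k_2}\Delta x_2\Delta F_2=(\Delta h)^2\ge0.$$

The two weights differ by a factor of at most $8$, so $F$ is a $P_*$-mapping with $\gamma=7$.

The function $h$ takes every real value on the orthant. So $\langle U,F(x)\rangle$ is unbounded above there for every $U\ne0$, and no linear functional proves infeasibility. Yet $r=((1,1),0)$ and $q=(0,F(0))$ form a one-step family, with $[r,q]=(-1,-1)$.

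**Example 3.3** Both halves of Theorem 3.1 can fail without the polynomial hypothesis, already for $n=1$.

The analytic, semialgebraic, strictly increasing function $F(x)=x-\sqrt{1+x^2}$ is negative, so there is no solution. It has no nonzero null chord, and its only null point $(0,-1)$ is inadmissible for types (II) and (III) on $\mathcal D_0$. So it has no finite exceptional family either.

The continuous monotone function $F(x)=\max\{x-1,0\}-1$ has the solution $x=2$. It also has the one-step family $r=(1,0)$, $q=(0,-1)$.

## 4. Conclusion

For polynomial mappings with the $P_*$-property on all of $\mathbb S$, the alternative between a solution and an exceptional family can be made finite and exclusive, with no feasibility assumption. Unsolvability is always witnessed by at most $6n+3$ values of the mapping. The witnesses have real entries, and we claim neither a bound on their bit size nor an efficient method for finding them. The proof uses the $P_*$-inequality outside $S_+$, so mappings that satisfy it only on the cone are not covered.
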